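# Optimal Speed-Ups for Time-Sampled Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by running a reversible Markov chain for an independent random number of steps with an arbitrary law $\mu$ of finite mean. This answers a question of Rosenthal (2003), on whether laws with more than two points are ever preferable. For chains with non-negative spectrum, stopping at a median of $\mu$ is as good as using $\mu$ in relative entropy, up to a universal factor. In total variation, $\mu$ can essentially square the error, but can do no better. For such chains, with errors $\epsilon\to0$ compared up to a logarithmic factor, the largest speed-up over two-point sampling has order $\log(1/\epsilon)$ from a given initial distribution, and tends to exactly $3/2$ from the worst initial state. The upper bounds extend to all reversible chains at a logarithmic additional cost.

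## 1. Introduction.

Let $P(x,\cdot)$ be a Markov kernel on a general state space $\mathcal X$, reversible with respect to a probability distribution $\pi(\cdot)$. A *sampling law* is a probability measure $\mu$ on the non-negative integers with finite mean. We call this mean its *cost*, since it is the expected number of transitions needed to simulate the time-sampled kernel $P^\mu=\sum_t\mu\{t\}P^t$. For an initial distribution $\nu$, we write
$$d_\nu(\mu)=\|\nu P^\mu-\pi\|_{TV},\qquad d(\mu)=\sup_x\|P^\mu(x,\cdot)-\pi(\cdot)\|_{TV},$$
where $\|\xi\|_{TV}=\sup_A|\xi(A)|$.

To overcome near-periodicity, Rosenthal (2003) studied chains at random times
$$T=m+\beta_1+\dots+\beta_j, \tag{1}$$
where $m,j\ge0$ are integers, and the $\beta_i$ are i.i.d. non-negative integers independent of the chain. We call the law of $T$ a *$k$-point scheme* if $\beta_1$ takes at most $k$ values. The lazy chain and the average of two consecutive times are both two-point schemes. In the remark after his Example 1, Rosenthal asked whether someone who knows a reversible chain completely could ever prefer to use more than two points.

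There is a reason to expect little gain. Call $P$ *positive* if its spectrum on $L^2(\pi)$ is non-negative, and let $R_\mu(z)=\sum_t\mu\{t\}z^t$. If $\mu$ has cost $n$, then Jensen's inequality gives $R_\mu(\lambda)\ge\lambda^n$ on $[0,1]$. So for positive chains, $\mu$ never beats the deterministic time $\lceil n\rceil$ in $L^2$ distance.

We show that in total variation the answer is nevertheless yes, even for positive chains, and we find the size of the gain. For positive chains the results are as follows.

(a) From any start, the relative entropy at a median of $\mu$ is at most a universal constant times that of $\nu P^\mu$. The total variation error there is at most $18\sqrt{d_\nu(\mu)}$. The exponent $1/2$ is optimal: a law with $k+1$ points can nearly square the error of every $k$-point scheme of comparable cost.

(b) If $d_\nu(\mu)\le\epsilon$, then a two-point scheme has error $O(\epsilon)$ at cost $O((n+1)\log(1/\epsilon))$. The logarithm is necessary.

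(c) If $d(\mu)\le\epsilon$, then for each $\delta>0$ the worst-case error after about $(3/2+\delta)n$ steps is $O_\delta(\epsilon)$. The constant $3/2$ cannot be lowered, even by using $k$-point schemes with any fixed $k$.

Random and deterministic times have been compared before. Aldous (1982), Oliveira (2012), and Peres and Sousi (2015) compared worst-case mixing times at a fixed accuracy, up to constant factors. Chen and Saloff-Coste (2013) compared cutoff for Poisson and binomial sampling. The closest work is that of Hermon and Peres (2017), who solved Open Problem 4.17 of Aldous and Fill (2002). Using a maximal inequality, they showed that from any start, Poisson or binomial sampling can be replaced by averaging two consecutive times, at asymptotically the same cost and with a small additive error. Our bounds apply to every sampling law, including laws designed for the chain, and they remain informative at arbitrarily high accuracy.

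## 2. Removing the random time.

Inner products, variances and $L^p$ norms of functions are taken with respect to $\pi$. We write $\Pi(x,\cdot)=\pi(\cdot)$. For a probability measure $\xi$ and $c>0$, let
$$\Delta_c(\xi)=\int\frac{(d\xi-d\pi)^2}{d\xi+c\,d\pi}.$$
If $\xi=f\pi+\xi_s$ with $\xi_s$ singular, then $\Delta_c(\xi)=\pi(\phi_c(f))+\xi_s(\mathcal X)$, where $\phi_c(x)=(x-1)^2/(x+c)$. By Cauchy–Schwarz, and since $|\xi-\pi|\le\xi+\pi$,
$$2\|\xi-\pi\|_{TV}^2\le\Delta_1(\xi)\le2\|\xi-\pi\|_{TV}. \tag{2}$$
The relative entropy of $\xi$ with respect to $\pi$ has the standard representation (cf. Lesniewski and Ruskai, 1999)
$$\mathrm{Ent}(\xi)=\int_0^\infty\Delta_c(\xi)\,\frac{c\,dc}{(1+c)^2}. \tag{3}$$
Indeed, partial fractions show that the same integral of $\phi_c(x)$ equals $x\log x-x+1$.

Suppose that $\xi\ge g\pi$ with $0\le g\in L^2$, and let $w=1-\pi(g)$. Then
$$\xi-\pi=(g-\pi(g))\pi+(b-w\pi),$$
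where $b=\xi-g\pi$ is a non-negative measure of mass $w$. It follows that
$$\|\xi-\pi\|_{TV}\le\tfrac12\|g-\pi(g)\|_1+w,\qquad \Delta_c(\xi)\le\frac2c\mathrm{Var}(g)+4w\quad(c\ge1). \tag{4}$$
For the second bound, use $(x+y)^2\le2x^2+2y^2$, and note that $\xi+c\pi$ dominates both $c\pi$ and $|b-w\pi|$.

To deal with negative spectrum we use an auxiliary sampling law $\sigma$, and set
$$\theta(\sigma)=\sup\{|R_\sigma(\lambda)|:\ \lambda\in\mathrm{spec}(P),\ \lambda<0\},\qquad \sup\emptyset=0 .$$
For positive $P$, we may take $\sigma\{0\}=1$, so that $P^\sigma=I$ and $\theta(\sigma)=0$. All our upper bounds come from the following result, which is proved in Section 5.

**Proposition 1.** *Let $P$ be reversible, and let $\nu$ be any initial distribution. Let $\mu$ and $\sigma$ be sampling laws, where $\mu$ has cost $n$, and write $\theta=\theta(\sigma)$. Suppose that $q=\mu\{0,\dots,m\}>0$. Then for each $c\ge1$ there is a bounded $g\ge0$ with $g\pi\le\nu P^mP^\sigma$ and*
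$$\frac2c\mathrm{Var}(g)+4(1-\pi(g))\ \le\ q^{-2}\Big(72\,\Delta_c(\nu P^\mu)+\min[4/c,\ 24\theta^2n]\Big). \tag{5}$$

In particular, if $d_\nu(\mu)\le\epsilon$ and $\theta^2n\le\epsilon$, then taking $c=1$ and using (2) gives
$$\mathrm{Var}(g)\le84\,\epsilon/q^2,\qquad 1-\pi(g)\le42\,\epsilon/q^2. \tag{6}$$

**Theorem 2.** *Under the assumptions of Proposition 1,*
$$\mathrm{Ent}(\nu P^mP^\sigma)\le q^{-2}\big(200\,\mathrm{Ent}(\nu P^\mu)+25\,\theta\sqrt n\big),$$
$$\|\nu P^mP^\sigma-\pi\|_{TV}\le9q^{-1}\big(\sqrt{d_\nu(\mu)}+\theta\sqrt n\big).$$
*In particular, if $P$ is positive and $m$ is a median of $\mu$, then*
$$\mathrm{Ent}(\nu P^m)\le800\,\mathrm{Ent}(\nu P^\mu),\qquad \|\nu P^m-\pi\|_{TV}\le18\sqrt{d_\nu(\mu)} .$$

**Proof.** Let $\xi=\nu P^\mu$ and $\xi'=\nu P^mP^\sigma$. By (4), $\Delta_c(\xi')$ is at most the right side of (5) for $c\ge1$. The total variation bound follows from the case $c=1$ and (2).

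Bounding the minimum in (5) by the geometric mean gives
$$q^2\Delta_c(\xi')\le72\Delta_c(\xi)+10\,\theta\sqrt{n/c},\qquad c\ge1 .$$
We integrate this over $c\ge1$ against the weight in (3). The last term contributes at most $20\,\theta\sqrt n$.

For $c\le1$ we have $\Delta_1\le\Delta_c\le\Delta_1/c$. So this range contributes at most
$$\tfrac12\Delta_1(\xi')\le q^{-2}\big(36\Delta_1(\xi)+5\theta\sqrt n\big)$$
to $\mathrm{Ent}(\xi')$, and at least $(\log2-\frac12)\Delta_1(\xi)$ to $\mathrm{Ent}(\xi)$. Since $36/(\log 2-\frac12)<200$, the result follows. ∎

**Remark.** If $\sigma$ is uniform on $\{s,s+1\}$, then $\theta\le1/(2s+2)$. Hence, for any reversible chain and any median $m$ of $\mu$, averaging the times $m+s$ and $m+s+1$ gives error at most
$$18\sqrt{d_\nu(\mu)}+9\sqrt n/(s+1).$$
For Poisson $\mu$ and a finite chain with at least two states, $d(\mu)\ge e^{-2n}/2$. Taking $s=\lceil n^{3/4}\rceil$ then gives another solution of the Aldous–Fill problem. For the particular laws they treat, the bounds of Hermon and Peres (2017) have the advantage of being linear in $d_\nu(\mu)$.

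## 3. Application to two-point schemes.

We next ask what it costs to recover the accuracy lost in the square root. We begin with a given initial distribution.

**Theorem 3.** *There is a universal constant $C$ with the following property. If $P$ is reversible, $0<\epsilon\le1/2$, and $d_\nu(\mu)\le\epsilon$ for some $\mu$ of cost $n$, then some two-point scheme $\tau$ of cost at most $C(n+1)\log(1/\epsilon)$ has $d_\nu(\tau)\le C\epsilon$.*

**Proof.** Let $H_t=e^{t(P-I)}$, which is $P$ sampled at a Poisson time of mean $t$. Take $m=\lfloor2n\rfloor$ and $P^\sigma=H_r$, where $r=\frac12\log((n+1)/\epsilon)$. Then $q\ge1/2$ and $\theta\le e^{-r}$, so there is $g$ satisfying (6).

Put $a=g-\pi(g)$. Since $\nu P^mH_rP^\mu$ is within $\epsilon$ of $\pi$, we have $\|P^\mu a\|_1\le2\epsilon+2(1-\pi(g))$. By (6) and Hölder's inequality, there is a universal $C_0$ with
$$\|a\|_2\le C_0\epsilon^{1/2},\qquad \|P^\mu a\|_p\le C_0\epsilon^{1/p}\quad(1\le p\le2).$$

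We use the theorem of Liskevich and Perelmuter (1995): for $1<p<\infty$, a symmetric Markov semigroup extends to an analytic semigroup of contractions on $L^p$ in the sector $|\arg z|<\arcsin(2\sqrt{p-1}/p)$. For $1<p\le2$, Cauchy's estimate therefore gives
$$\|(I-P)H_t\|_{p\to p}\le\frac1{t\sqrt{p-1}} .$$
Also $I-P^\mu=(I-P)\sum_{i\ge0}\mu\{i+1,i+2,\dots\}P^i$, and the sum has norm at most $n$. So with $t_p=2(n+1)/\sqrt{p-1}$, every $f\in L^p$ satisfies $\|H_{t_p}f\|_p\le\|P^\mu f\|_p+\frac12\|f\|_p$. Iterating, we obtain for all $t\ge0$ and $j\ge1$ that
$$\|H_{t+jt_p}a\|_p\le2C_0\epsilon^{1/p}+2^{-j}\|H_ta\|_p. \tag{7}$$

Let $L=\log_2(1/\epsilon)$ and $p_i=1+2^{-i}$. The bound $\|H_ta\|_{p_i}\le3C_0\epsilon^{1/p_i}$ holds for $i=0$ at $t=0$. Suppose it holds for $i-1$ at some time. We have $\|\cdot\|_{p_i}\le\|\cdot\|_{p_{i-1}}$ and $1/p_i-1/p_{i-1}\le2^{-i}$. So (7), with $j=\lceil2^{-i}L\rceil+2$, shows that it holds for $i$ after a further time of at most
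$$2(n+1)\big(2^{-i/2}L+3\cdot2^{i/2}\big).$$

We stop at the first $i$ with $2^i\ge L$. The total time is $t=O((n+1)L)$, and $\epsilon^{1/p_i}\le2\epsilon$. Thus $\|H_ta\|_1\le6C_0\epsilon$. By (4) and (6), $\nu P^mH_{r+t}$ is within $O(\epsilon)$ of $\pi$. Finally, we replace the Poisson law by a binomial law of the same mean, within $\epsilon$ of it in total variation. This gives a two-point scheme. ∎

If $\mu$ works from every initial state, then much less is needed. The last step below, which contracts the square-integrable part of the law using the spectral gap, is in the spirit of Basu, Hermon and Peres (2017).

**Theorem 4.** *Let $P$ be reversible, let $0<\epsilon\le1/2$, and suppose that $d(\mu)\le\epsilon$ for some $\mu$ of cost $n$. Let $1\le\kappa\le3/2$ and $0<\delta\le1$, and put $r=\lceil\log_4((n+1)/\epsilon)\rceil$. Then there is a two-point scheme $\tau$ of cost at most $(\kappa+\delta)n+1+r$ with*
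$$d(\tau)\le200\,\delta^{-2}\,\epsilon^{\kappa-1/2}.$$
*If $P$ is positive, this holds with $r=0$ and with $\tau$ a deterministic time.*

**Proof.** Let $m=\lfloor(1+\delta)n\rfloor$, so that $q\ge\delta/2$ by Markov's inequality. Let $s=\lceil(\kappa-1)n\rceil$ and $\sigma=\mathrm{Bin}(r,\frac12)$. Then $\theta^2(n+1)\le\epsilon$ in both cases. Let $\tau$ be the law of $m+s+\mathrm{Bin}(2r,\frac12)$, so that $P^\tau=P^mP^\sigma P^sP^\sigma$.

The self-adjoint operator $P^\mu-\Pi$ has norm at most $2\epsilon$ on $L^\infty$. By duality and interpolation the same holds on $L^2$. Hence each $\lambda\ge0$ in the spectrum of $P$ on mean-zero functions satisfies $\lambda^n\le R_\mu(\lambda)\le2\epsilon$. On those functions, $P^sP^\sigma$ therefore has norm at most
$$\max[(2\epsilon)^{\kappa-1},\theta]=(2\epsilon)^{\kappa-1}.$$

For any initial state, take $g$ as in (6), and apply (4) to $P^sP^\sigma g$. This gives
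$$d(\tau)\le\frac{\sqrt{84\epsilon}}{2q}(2\epsilon)^{\kappa-1}+\frac{42\epsilon}{q^2}\le\frac{49\,\epsilon^{\kappa-1/2}}{q^2}. \qquad ∎$$

The schemes in Theorems 3 and 4 depend only on the numerical parameters. The next theorem, proved in Section 4, shows that tuning a scheme to the chain cannot improve the exponents.

**Theorem 5.** *Fix an integer $k\ge1$ and $0<\eta<1/2$.*

*(i) There is a law $\mu$ on $k+1$ points, depending only on $k$ and $\eta$, such that the following holds for all small $\epsilon>0$. For some finite lazy birth-and-death chain and some initial distribution $\nu\le2\pi$, we have $d_\nu(\mu)\le\epsilon$, while every $k$-point scheme $\tau$ of cost at most $(\eta/5)\log(1/\epsilon)$ has*
$$d_\nu(\tau)\ge\epsilon^{1/2+\eta}.$$

*(ii) Fix also $1\le\kappa<3/2$. For all small $\epsilon>0$, there are a finite irreducible positive reversible chain and a law $\mu$ of cost $n$ such that $d(\mu)\le\epsilon$, while every $k$-point scheme $\tau$ of cost at most $\kappa n$ has*
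$$d(\tau)\ge\epsilon^{\kappa-1/2+\eta}.$$
*Here $n/\log(1/\epsilon)$ can be made to exceed any prescribed constant.*

Part (i) shows that the square root in Theorem 2 and the logarithm in Theorem 3 are both optimal. Part (ii) matches Theorem 4 for every $1\le\kappa<3/2$.

To express this as a speed-up, let $t_k(\epsilon)$ be the infimum of the costs of $k$-point schemes with $d\le\epsilon$. Let $t_\infty(\epsilon)$ be the same infimum over all sampling laws. Thus $t_1$ is the usual mixing time.

**Corollary 6.** *For each fixed $k\ge1$, with the supremum taken over finite irreducible positive reversible chains,*
$$\lim_{\epsilon\to0}\ \sup_P\ \frac{t_k\big(\epsilon\log(1/\epsilon)\big)}{1+t_\infty(\epsilon)}=\frac32 .$$

**Proof.** By Theorem 4 with $\kappa=3/2$, the ratio is at most $3/2+\delta$ once $\log(1/\epsilon)\ge200\delta^{-2}$. Conversely, apply Theorem 5(ii) with $\eta<3/2-\kappa$. For small $\epsilon$, the numerator is at least $\kappa n$ and the denominator is at most $1+n$, where $n\to\infty$. ∎

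**Remark.** The factor $\log(1/\epsilon)$ in Corollary 6 can be replaced by any factor of size $\epsilon^{-o(1)}$ which tends to infinity. We do not determine the limiting ratio when the two errors must be exactly equal.

## 4. Examples.

**Example 1.** *A weighted triangle.*

Random walk on a triangle with edge weights $2,1,1$ has eigenvalues $1,-\frac13,-\frac23$. The three-point law with $R_\mu(z)=(3z+1)(3z+2)/20$ gives $P^\mu=\Pi$ exactly. No two-point scheme does so, since its generating function has at most one negative zero.

This cancellation requires negative eigenvalues, and the term $r$ in Theorem 4 pays for it. Theorem 5 needs a different mechanism.

**Example 2.** *A queue with nearly complex modes.*

A reversible chain has real eigenvalues, but it may have very accurate approximate eigenvectors in $\ell^1$ with non-real eigenvalues. For tridiagonal Toeplitz matrices this kind of behaviour is well known (cf. Reichel and Trefethen, 1992). A polynomial with positive coefficients can vanish at such points, and we exploit this.

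Fix $0<\delta<1/6$, $0<h\le1/10$, $0\le\gamma<1$, and an integer $J\ge k$. Put $\rho=(1-\gamma)(1-5h)$. Let $\omega$ be the $(J+1)N$-th root of unity with the smallest positive argument $\varphi$. Here $N\ge2$ is large enough that
$$1+J\varphi/(2h)\le2^\delta .$$
For $0<|p|\le J$, let $\lambda_p=(1-5h)\omega^p$ and $z_p=\rho\,\omega^p$. The $\lambda_p$ are distinct. Define a sampling law on $J+1$ points by
$$\mu_0\{iN\}\ \propto\ \rho^{-iN},\qquad 0\le i\le J .$$
Then $R_{\mu_0}(z_p)=0$ for $0<|p|\le J$.

In this section, $c$ and $C$ denote positive constants which may depend on the fixed parameters, but not on $\epsilon$ or on the scheme. For a row vector $v$, we write $|v|_1=\sum_x|v(x)|$.

Let $\ell=\lceil\log_4(1/\epsilon)\rceil$. Let $Q$ be the chain on $\{0,\dots,\ell\}$ which moves up with probability $h$ and down with probability $4h$ when possible, and otherwise holds. It is lazy and reversible, with $\frac344^{-x}\le\pi(x)\le4^{-x}$. Put $K=(1-\gamma)Q+\gamma\Pi$.

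Define $u_p$ on the non-negative integers by $u_p(0)=1$, by $(1-h)+4hu_p(1)=\lambda_p$, and by
$$hu_p(x-1)+(1-5h)u_p(x)+4hu_p(x+1)=\lambda_pu_p(x),\qquad x\ge1 .$$
Then $y(x)=2^xu_p(x)$ satisfies
$$y(x+1)+y(x-1)=\frac{(1-5h)(\omega^p-1)}{2h}\,y(x).$$
The transfer matrix of this recursion is within $J\varphi/(2h)$ of a rotation in operator norm. Hence $|u_p(x)|\le C2^{-(1-\delta)x}$.

Restricted to $\{0,\dots,\ell\}$, these vectors satisfy $u_pQ=\lambda_pu_p+r_pe_\ell$, where $e_\ell$ is the point mass at $\ell$ and $|r_p|\le C2^{-(1-\delta)\ell}$. Summing the coordinates shows that $u_p$ has total mass $r_p/(1-\lambda_p)$. So
$$v_p=u_p-\frac{r_p}{1-\lambda_p}\,\pi$$
has total mass zero, and
$$v_pK=z_pv_p+(1-\gamma)r_p(e_\ell-\pi). \tag{8}$$

The value $u_p(x)$ is a polynomial of degree exactly $x$ in $\lambda_p$, with coefficients independent of $p$. Thus the square matrix $(u_p(x))_{0<|p|\le J,\ 0\le x<2J}$ is invertible. Since $v_p(x)\to u_p(x)$ as $\ell\to\infty$, for small $\epsilon$ we have
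$$\Big|\sum_pa_pv_p\Big|_1\ge c\max_p|a_p|\qquad\text{for all complex } a_p. \tag{9}$$

Now let $A=2^{-(1+2\delta)\ell}$, so that $A\ge c\,\epsilon^{1/2+\delta}$, and set
$$\nu=\pi+A\sum_{0<|p|\le J}v_p .$$
We have $v_{-p}=\overline{v_p}$ and $A|v_p(x)|\le C2^{-\delta\ell}4^{-x}$ for $x\le\ell$. So for small $\epsilon$, $\nu$ is a probability distribution with $\nu\le2\pi$. Iterating (8) gives $|v_pK^t-z_p^tv_p|_1\le2|r_p|/(1-\rho)$. Since $A|r_p|\le C2^{-\delta\ell}\epsilon$, we conclude that
$$\sup_{t\ge0}\Big|\nu K^t-\pi-A\sum_pz_p^tv_p\Big|_1=o(\epsilon). \tag{10}$$
In particular, $\|\nu K^{\mu_0}-\pi\|_{TV}=o(\epsilon)$.

We next show that a $k$-point scheme cannot cancel all of the modes. Part (a) below is an elementary case of Turán's power sum method (Turán, 1984).

**Lemma 7.** *(a) If $S(p)=\sum_{i=1}^Mb_iw_i^p$ with $|w_i|=1$, then $\max_{1\le p\le M}|S(p)|\ge2^{-M}|S(0)|$.*

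*(b) If the law of $T$ is a $k$-point scheme, then $\max_{1\le p\le k}|\mathbf Ez_p^T|\ge e^{-2k\varphi\,\mathbf ET}\,\mathbf E\rho^T$.*

**Proof.** Write $\prod_i(1-z/w_i)=1+\sum_{p=1}^Mc_pz^p$. Then $\sum_p|c_p|\le2^M$ and $S(0)+\sum_pc_pS(p)=0$. This proves (a).

By (1), it suffices to prove (b) for a single summand $\beta$. Let $S(p)=\mathbf Ez_p^\beta/\mathbf E\rho^\beta$ and $x=\varphi\,\mathbf E\beta$. Since $\rho^\beta$ is decreasing in $\beta$,
$$|S(1)-1|\le\varphi\,\mathbf E[\beta\rho^\beta]/\mathbf E\rho^\beta\le x .$$
If $x\le1/2$, then $|S(1)|\ge1-x\ge e^{-2x}$. Otherwise (a) gives $\max_{1\le p\le k}|S(p)|\ge2^{-k}\ge e^{-2kx}$. ∎

**Proof of Theorem 5(i).** Take $\delta=\eta/3$, $h=1/10$, $\gamma=0$ and $J=k$, so that $K=Q$ and $\rho=1/2$. Take $N$ large enough that also $e^{-2k\varphi}\ge1/2$. The law $\mu=\mu_0$ has $k+1$ points, and $d_\nu(\mu)=o(\epsilon)$.

If $T$ has law $\tau$, then (9), (10), Lemma 7(b) and Jensen's inequality give
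$$d_\nu(\tau)\ge cA\,4^{-\mathbf ET}-o(\epsilon).$$
If $\mathbf ET\le(\eta/5)\log(1/\epsilon)$, then $4^{-\mathbf ET}\ge\epsilon^\delta$. So $d_\nu(\tau)\ge c\,\epsilon^{1/2+2\delta}-o(\epsilon)$, which exceeds $\epsilon^{1/2+\eta}$ for small $\epsilon$. ∎

**Example 3.** *The same queue, entered after a delay.*

We now make this behaviour determine the worst-case distance. Fix any $0<\gamma<1$, and let $\delta=\frac18\min[\eta,\frac32-\kappa]$. Choose $h\le1/10$ with $1-5h\ge(1-\gamma)^\delta$, and write $\rho=e^{-a}$. Let
$$j_0=\lceil32/\delta^2\rceil,\qquad J=k^{j_0}.$$
Take $N$ in Example 2 large enough that also $8k\varphi\le\delta^2a$. Let $D$ be the least integer with $(1-\gamma)^D\le\epsilon/2$. Then $\rho^D\ge c\,\epsilon^{1+\delta}$.

Add new states $y_1,\dots,y_D$. Let $P_0$ move from $y_i$ to $y_{i-1}$ for $i\ge2$, jump from $y_1$ according to $\nu$, and follow $K$ on $\{0,\dots,\ell\}$. Its stationary distribution is $\pi$, extended by zero. We shall perturb $P_0$ into a reversible chain at the end.

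Let $\mu$ be $\mu_0$ shifted by $D$, so that its cost is $n=D+O(1)$. Its error from $\{0,\dots,\ell\}$ is at most $(1-\gamma)^D$. From $y_i$ it produces the law $\nu K^{\mu_0}K^{D-i}$, whose error is $o(\epsilon)$. Hence $d(\mu)\le\epsilon/2$ for $P_0$.

The next lemma says that a competing scheme either stops during the delay or fails to cancel some mode.

**Lemma 8.** *Let $D'=\lfloor(1-2\delta)D\rfloor$. For large $D$, every $k$-point scheme with $\mathbf ET\le(\kappa+\delta)D$ satisfies*
$$\mathbf P(T<D)+\max_{1\le p\le J}\big|\mathbf E[z_p^{T-D'};\,T\ge D']\big|\ \ge\ c\,\rho^{(\kappa-1+5\delta)D}.$$

**Proof.** Write $T$ as in (1), and note that $\kappa+\delta\le2$.

Suppose first that $j\le j_0$. Then $T$ takes at most $J$ values. We may assume that $\mathbf P(T<D)\le\delta/4$. By Markov's inequality, $\mathbf P(T\le(\kappa+3\delta)D)\ge\delta/2$. Therefore
$$\mathbf E[\rho^{T-D'};\,T\ge D']\ge(\delta/4)\,\rho^{(\kappa+3\delta)D-D'},$$
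and Lemma 7(a) gives the result.

Suppose now that $j>j_0$. For $s>0$, let $\mathbf P_s$ have density $e^{-sT}/\mathbf Ee^{-sT}$ with respect to $\mathbf P$. The tilted mean $\mathbf E_sT=-\frac{d}{ds}\log\mathbf Ee^{-sT}$ is continuous and non-increasing in $s$. By Jensen's inequality,
$$\mathbf P(T<D)\ge e^{-s(\kappa+\delta)D}\,\mathbf E_s[e^{sT};\,T<D]. \tag{11}$$
At least one of the following three cases holds.

*Case 1: $\mathbf E_{\delta a}T\le(1-\delta)D$.* Markov's inequality gives $\mathbf P_{\delta a}(T<D)\ge\delta$. By (11), $\mathbf P(T<D)\ge\delta\rho^{2\delta D}$, which suffices.

*Case 2: $\mathbf E_{(1+\delta)a}T\ge(1-\delta)D$.* Then
$$\mathbf P_a(T<D')\le e^{\delta aD'}\,\mathbf E_ae^{-\delta aT}=\exp\Big(\delta aD'-\int_a^{(1+\delta)a}\mathbf E_sT\,ds\Big)\le\rho^{\delta^2D}.$$
By Lemma 7(b) and the choice of $N$, some $p\le k$ has $|\mathbf Ez_p^T|\ge\rho^{\delta^2D/2}\,\mathbf E\rho^T$. For this $p$ and large $D$,
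$$\big|\mathbf E[z_p^T;\,T\ge D']\big|\ge\big(\rho^{\delta^2D/2}-\rho^{\delta^2D}\big)\mathbf E\rho^T\ge\tfrac12\rho^{(\kappa+2\delta)D}.$$
Dividing by $\rho^{D'}$ gives the result.

*Case 3: $\mathbf E_sT=(1-\delta)D$ for some $s\in[\delta a,(1+\delta)a]$.* The summands remain i.i.d. under $\mathbf P_s$. Let $b=\mathbf E\beta_1\le2D/j$. We have $\mathbf E_s\beta_1\le b$ and $\mathbf Ee^{-s\beta_1}\ge e^{-sb}$. Splitting according to whether $\beta_1\le2b$, we obtain
$$\mathbf E_s\beta_1^2\le2b^2+\mathbf E[\beta_1^2e^{-s\beta_1/2}]\le2b^2+b/s .$$
Hence, for large $D$,
$$\mathrm{Var}_s(T)\le\frac{8D^2}{j}+\frac{2D}{\delta a}\le\frac{\delta^2D^2}2 .$$
By Chebyshev's inequality, $\mathbf P_s((1-2\delta)D<T<D)\ge1/2$. So (11) gives
$$\mathbf P(T<D)\ge\tfrac12e^{-s(\kappa-1+3\delta)D}\ge\tfrac12\rho^{(\kappa-1+4\delta)D}. \qquad ∎$$

**Proof of Theorem 5(ii).** Let $T$ have law $\tau$, a $k$-point scheme of cost at most $\kappa n$. For small $\epsilon$, this cost is at most $(\kappa+\delta)D$.

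We first consider $P_0$. Starting at $y_D$ shows that $d(\tau)\ge\mathbf P(T<D)$. If we start at $y_{D'}$, then by (10) the restriction of the final law to $\{0,\dots,\ell\}$ is
$$\mathbf P(T\ge D')\,\pi+A\sum_p\mathbf E[z_p^{T-D'};\,T\ge D']\,v_p+o(\epsilon).$$
Since $\mathbf P(T<D')\le d(\tau)$, it follows from (9) that
$$3\,d(\tau)\ge cA\max_p\big|\mathbf E[z_p^{T-D'};\,T\ge D']\big|-o(\epsilon).$$
Combining these two lower bounds with Lemma 8, we obtain, uniformly in $\tau$,
$$d(\tau)\ge cA\rho^{(\kappa-1+5\delta)D}-o(\epsilon)\ge c\,\epsilon^{\kappa-1/2+7\delta}-o(\epsilon).$$
By the choice of $\delta$, this is at least $2\epsilon^{\kappa-1/2+\eta}$ for small $\epsilon$.

It remains to make the chain reversible and positive, with $\epsilon$ now fixed. For $\zeta>0$, assign the following symmetric weights:

- $\pi(x)K(x,x')$ between $x,x'\in\{0,\dots,\ell\}$;
- $\zeta\nu(x)$ between $y_1$ and $x\in\{0,\dots,\ell\}$;
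- $\zeta^i$ between $y_i$ and $y_{i-1}$, for $2\le i\le D$.

The resulting random walk $P_\zeta$ is irreducible and reversible. As $\zeta\to0$, it converges entrywise to $P_0$, and its stationary distribution $\pi_\zeta$ converges to $\pi$.

The eigenvalues of $P_0$ are $0$ and those of $K$, so they are non-negative. Hence the eigenvalues of $P_\zeta$ are at least $-\alpha_\zeta$, for some $\alpha_\zeta\ge0$ tending to zero. Thus $P=(P_\zeta+\alpha_\zeta I)/(1+\alpha_\zeta)$ is positive.

For any sampling law of cost at most $2D$, the values of $d$ for $P$ and for $P_0$ differ by at most
$$2D\max_x\|P(x,\cdot)-P_0(x,\cdot)\|_{TV}+\|\pi_\zeta-\pi\|_{TV}.$$
So both required bounds hold for $P$ when $\zeta$ is small. Finally, $n/\log(1/\epsilon)\to1/|\log(1-\gamma)|$, and $\gamma$ may be taken arbitrarily small. ∎

## 5. Proof of Proposition 1.

We expand an $L^2$ norm over two independent sampling times, and use reversibility to recognise the terms as squares. This idea comes from the de-randomisation argument of Aldous (1982); see also Oliveira (2012) and Peres and Sousi (2015). Here we first truncate the laws at all times by one common factor. This keeps every truncation error proportional to $\Delta_c(\nu P^\mu)$.

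Write $\Delta=\Delta_c(\nu P^\mu)$, $\mu_t=\mu\{t\}$ and $B=P^\sigma$. The operator $B$ is Markov and self-adjoint, and it commutes with $P$. By reversibility, $(g\pi)P=(Pg)\pi$ for integrable $g$.

Let $f_t$ be the density of the absolutely continuous part of $\nu P^t$. Then $f=\sum_t\mu_tf_t$ is the corresponding density for $\nu P^\mu$. Set
$$G=\min[f,\,c+2],\qquad w=1-\pi(G).$$
We have $\phi_c(x)=x-c-2+(c+1)^2/(x+c)$, so $\phi_c(x)\ge(x-c-2)^+$. Also $\phi_c$ increases on $[1,\infty)$, so $(G-1)^2\le(2c+2)\phi_c(f)$. Since $c\ge1$, it follows that
$$G\le3c,\qquad w\le\Delta,\qquad \mathrm{Var}(G)\le4c\Delta. \tag{12}$$

For $t$ with $\mu_t>0$, put $g_t=f_tG/f$ (zero where $f=0$), $h_t=f_t-g_t$, and $w_t=1-\pi(g_t)$. These are non-negative, and
$$\sum_t\mu_tg_t=G,\qquad \sum_t\mu_tw_t=w,\qquad \pi(h_t)\le w_t .$$
In particular, $g_t$ is bounded, and
$$\mu_t\|g_t\|_2^2\le\langle G,g_t\rangle\le3c. \tag{13}$$

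For $t\le u$ in the support of $\mu$, define
$$\Gamma(t,u)=\Gamma(u,t)=\langle B^2g_t,\,P^{u-t}g_t\rangle-(1-w_t)^2 .$$
Let $T$ and $T'$ be independent, each with law $\mu$.

**Lemma 9.** *We have $\mathbf E\,\Gamma(T,T')\le14c\Delta$.*

**Proof.** The measure $(P^{u-t}g_t)\pi$ is absolutely continuous and is dominated by $\nu P^u$. Hence $P^{u-t}g_t\le f_u=g_u+h_u$. Adding non-negative terms to make the bound symmetric, we obtain
$$\Gamma(t,u)\le\langle B^2g_t,g_u\rangle+\langle B^2g_t,h_u\rangle+\langle B^2g_u,h_t\rangle-1+2w_t+2w_u .$$
We average over $t$ and $u$, using $B^2G\le3c$ and $\|BG\|_2^2\le\mathrm{Var}(G)+1$. This gives
$$\mathbf E\,\Gamma(T,T')\le\mathrm{Var}(G)+6cw+4w .$$
The result follows from (12). ∎

Suppose that $t<u$ and $u-t$ is odd. Then $\Gamma(t,u)\ge-1$, since $g_t\ge0$. The spectral theorem, applied to $g_t-\pi(g_t)$, also gives $\Gamma(t,u)\ge-\theta^2\|g_t\|_2^2$. By (13),
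$$\mathbf E\big[\|g_{\min(T,T')}\|_2^2;\ T\ne T'\big]=2\sum_t\mu_t\|g_t\|_2^2\,\mathbf P(T>t)\le6cn .$$
Together with Lemma 9, this shows that
$$\mathbf E[\Gamma(T,T');\ T-T'\text{ even}]\le14c\Delta+\min[1,\ 6c\theta^2n]. \tag{14}$$

If $t\le u$ and $u-t$ is even, then self-adjointness gives
$$\Gamma(t,u)=\mathrm{Var}\big(P^{(u-t)/2}Bg_t\big)\ge0 .$$
Let $\mathcal E$ be the event that $T$ and $T'$ are both at most $m$ and have the same parity. If $q_0$ and $q_1$ are the $\mu$-masses of the even and odd integers in $\{0,\dots,m\}$, then $\mathbf P(\mathcal E)=q_0^2+q_1^2\ge q^2/2$. Since $\mathbf E\,w_{\min(T,T')}\le2w\le2\Delta$, it follows from (14) that
$$\mathbf E\Big[\frac2c\,\Gamma(T,T')+4w_{\min(T,T')}\ \Big|\ \mathcal E\Big]\le q^{-2}\Big(72\Delta+\min[4/c,\ 24\theta^2n]\Big).$$

So there are $t\le u\le m$ of equal parity for which $\frac2c\Gamma(t,u)+4w_t$ is at most the right side of (5). Take $g=P^{m-t}Bg_t$. Then $g\pi\le\nu P^mB$ and $1-\pi(g)=w_t$. Finally, $m-t\ge(u-t)/2$, and $P$ does not increase variances, so $\mathrm{Var}(g)\le\Gamma(t,u)$. This proves (5). ∎

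## REFERENCES

D.J. Aldous (1982), Some inequalities for reversible Markov chains. J. London Math. Soc. (2) **25**, 564–576.

D.J. Aldous and J.A. Fill (2002), Reversible Markov Chains and Random Walks on Graphs. Unfinished monograph.

R. Basu, J. Hermon, and Y. Peres (2017), Characterization of cutoff for reversible Markov chains. Ann. Prob. **45**, 1448–1487.

G.-Y. Chen and L. Saloff-Coste (2013), Comparison of cutoffs between lazy walks and Markovian semigroups. J. Appl. Prob. **50**, 943–959.

J. Hermon and Y. Peres (2017), The power of averaging at two consecutive time steps: Proof of a mixing conjecture by Aldous and Fill. Ann. Inst. H. Poincaré Prob. Stat. **53**, 2030–2042. arXiv:1508.04836.

A. Lesniewski and M.B. Ruskai (1999), Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. J. Math. Phys. **40**, 5702–5724.

V.A. Liskevich and M.A. Perelmuter (1995), Analyticity of submarkovian semigroups. Proc. Amer. Math. Soc. **123**, 1097–1104.

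R.I. Oliveira (2012), Mixing and hitting times for finite Markov chains. Electron. J. Prob. **17**. arXiv:1108.1708.

Y. Peres and P. Sousi (2015), Mixing times are hitting times of large sets. J. Theoret. Prob. **28**, 488–519. arXiv:1108.0133.

L. Reichel and L.N. Trefethen (1992), Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. Linear Algebra Appl. **162–164**, 153–185.

J.S. Rosenthal (2003), Geometric convergence rates for time-sampled Markov chains. J. Theoret. Prob. **16**, 671–688.

P. Turán (1984), On a New Method of Analysis and its Applications. Wiley, New York.
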